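\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Po}{\mathcal P}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\uf}{\underline{f}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}

\title[Monotonicity of the Akian--Fodjo scheme]{A short proof of the
monotonicity theorem of Akian and Fodjo for a probabilistic
Hamilton-Jacobi-Bellman scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akian and Fodjo (2017) discretized Hamilton-Jacobi-Bellman equations by means
of Gaussian expectations with a polynomial weight of degree $4k+2$. They proved
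that their scheme is monotone for small time steps $h$, and $Ch$-almost
monotone for all $h$, under three assumptions: the trace of the normalized
residual diffusion matrix is bounded by a constant smaller than $4k+2$, the
discount rate is bounded above, and the residual drift is the image of a
bounded vector by the residual volatility. Here, we give a shorter proof of
this theorem, for the same scheme and under the same assumptions. The
inequality $y^2\leq 1+y^{4k+2}$ provides a quadratic minorant of the diffusion
part of the weight, independent of $h$. Completing one square, as Fahim, Touzi
and Warin (2011) did in degree $2$, then gives both assertions at once, with
explicit constants.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

This note concerns the time discretization of a stochastic control problem in
$\R^d$ with horizon $T$. At each time $s$, the controller selects a regime
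$\mu_s$ in a finite set $\M$ and an action $u_s$ in a set $\U\subset\R^p$.
The state is driven by a $d$-dimensional Brownian motion $W$:
\[ d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}(\xi_s,u_s)\,dW_s\enspace. \]
In regime $m$, a reward is earned at rate $\ell^m(x,u)$ and the discount rate
is $\delta^m(x,u)$. A reward $\psi(\xi_T)$ is earned at the end. Maximizing the
expected discounted total reward leads to the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{HJB}
\frac{\partial v}{\partial t}+\sup_{m\in\M,\,u\in\U}\Big\{
\frac12\tr\big(\sigma^m(\sigma^m)\tp D^2v\big)+f^m\cdot Dv-\delta^m v+\ell^m
\Big\}=0
\end{equation}
on $[0,T)\times\R^d$, with $v(T,\cdot)=\psi$, where the coefficients are
evaluated at $(x,u)$.

A time discretization of~\eqref{HJB} with step $h$ is a backward recursion
$v^h(t,\cdot)=T_h(v^h(t+h,\cdot))$. To prove its convergence by the method of
Barles and Souganidis~\cite{BS}, one needs $T_h$ to preserve the order, at
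least approximately. In the terminology of~\cite{AF}, $T_h$ is
\emph{$L$-almost monotone} on a class of bounded functions, where $L\geq 0$,
if for all $\phi,\phi'$ in this class,
\begin{equation}\label{amonotone}
\phi\leq\phi'\implies T_h(\phi)\leq T_h(\phi')+L\sup(\phi'-\phi)\enspace.
\end{equation}
The case $L=0$ is that of a \emph{monotone} operator.

In~\cite{FTW}, Fahim, Touzi and Warin studied an operator built from
expectations along an uncontrolled diffusion, with a weight which is quadratic
in the Brownian increment. They obtained almost monotonicity by completing a
square~\cite[Remark~3.3 and Lemma~3.12]{FTW}. In~\cite[Sections~2.3
and~3.1]{Tan}, Tan used the same computation to get an explicit time step
below which the weight is nonnegative. Both results require the controlled
diffusion matrices to be close enough to the uncontrolled one. In~\cite{GZZ},
Guo, Zhang and Zhuo relaxed this requirement with another scheme, mainly for
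diagonally dominant matrices.

In~\cite{AF}, Akian and Fodjo replaced the quadratic weight by a polynomial of
degree $4k+2$. Their main result~\cite[Theorem~3.3]{AF} is a monotonicity
theorem which, for $k$ large, covers uniformly elliptic equations with bounded
coefficients. The convergence of their scheme and their max-plus algorithm
rest on it. Its proof absorbs the drift into the terms of top degree, through
two Young inequalities whose parameters are tuned to $h$. We know of no other
proof. In~\cite[Theorem~4.4]{AF2}, the same authors obtained monotonicity by a
direct sign argument, but for a different operator, in which the drift is
discretized in an upwind manner.

Here, we prove the theorem of~\cite{AF} without any such tuning. The point is
that the high degree is needed only to make the constant term of the weight
positive. Once this is so, the diffusion part of the weight lies above a fixed
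positive quadratic function, and the square of~\cite{FTW,Tan} can be completed
for every $k$. The resulting lower bound is affine in $h$, so it handles all
time steps together. The scheme, and the reduction of monotonicity to a lower
bound on the weight, are those of~\cite{AF}, but no result of the above papers
is assumed.

Section~\ref{sec-scheme} describes the scheme and the earlier argument.
Section~\ref{sec-monotone} contains the theorem and its complete proof.
Section~\ref{sec-examples}, on which the proof does not depend, examines the
assumptions and the size of the time step. Statements of~\cite{AF,AF2,FTW} are
numbered as in the arXiv versions.

\section{The probabilistic scheme of Akian and Fodjo}\label{sec-scheme}

\subsection{General description}

We write $\|\cdot\|$ for the Euclidean norm and $r^{\pm}=\max(\pm r,0)$. The
letters $Y$ and $N$ denote standard normal variables in $\R$ and $\R^d$
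respectively. Fix an integer $k\geq 0$ and put
\[ n=4k+2,\qquad M_n=\E[Y^n]=1\cdot 3\cdots(n-1),\qquad
c_k=\frac{1}{\E[Y^{n+2}-Y^n]}=\frac1{nM_n}\enspace. \]
Given a real matrix $\Sigma$ with $d$ rows, write its nonzero columns as
$s_je_j$, with $s_j>0$ and $\|e_j\|=1$. For $w\in\R^d$, we then have
\begin{equation}\label{columns}
\sum_j s_j^2=\tr(\Sigma\Sigma\tp),\qquad
\sum_j s_j^2(e_j\cdot w)^2=\|\Sigma\tp w\|^2\enspace.
\end{equation}
The polynomial introduced in~\cite{AF} is
\begin{equation}\label{defP}
\Po_{\Sigma,k}(w)=c_k\sum_j s_j^2(e_j\cdot w)^n-\frac{\tr(\Sigma\Sigma\tp)}{n}
\enspace.
\end{equation}

For each $m\in\M$, one is given an uncontrolled diffusion with drift
$\uf^m(x)$ and invertible volatility $\us^m(x)$, together with matrices
$\Sigma^m(x,u)$ and vectors $b^m(x,u)$ such that
\begin{align*}
\sigma^m(x,u)\sigma^m(x,u)\tp
&=\us^m(x)\big(I+\Sigma^m(x,u)\Sigma^m(x,u)\tp\big)\us^m(x)\tp\enspace,\\
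f^m(x,u)&=\uf^m(x)+\us^m(x)\,b^m(x,u)\enspace.
\end{align*}
We call $\Sigma^m$ and $b^m$ the (normalized) residual volatility and residual
drift. One Euler step of the uncontrolled diffusion leads from $x$ to
\[ X^m_{h,x}=x+h\uf^m(x)+\sqrt h\,\us^m(x)N\enspace. \]
For a bounded Borel function $\phi:\R^d\to\R$, and for given $h,m,x,u$, set
\begin{align*}
\D^0&=\E[\phi(X^m_{h,x})]\enspace,\\
\D^1&=h^{-1/2}(\us^m(x)\tp)^{-1}\E[\phi(X^m_{h,x})N]\enspace,\\
\D^2&=h^{-1}\E[\phi(X^m_{h,x})\Po_{\Sigma^m(x,u),k}(N)]\enspace.
\end{align*}
The operator of~\cite[Corollary~3.2]{AF} is
\[ T_h(\phi)(x)=\sup_{m\in\M,\,u\in\U}\Big\{\D^0+h\big((f^m-\uf^m)\cdot\D^1
-\delta^m\D^0+\ell^m+\D^2\big)\Big\}\enspace. \]
It is denoted there by $T_{t,h}$, but does not depend on $t$. We do not need
the supremum to be attained, or even finite: inequalities such
as~\eqref{amonotone} are read in $\R\cup\{+\infty\}$. Collecting the
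expectations gives
\begin{subequations}\label{defT}
\begin{align}
T_h(\phi)(x)&=\sup_{m\in\M,\,u\in\U}\Big\{
\E\big[\phi(X^m_{h,x})\,Q^{m,u}_{h,x}(N)\big]+h\ell^m(x,u)\Big\}\enspace,
\label{defT1}\\
Q^{m,u}_{h,x}(w)&=1+\Po_{\Sigma^m(x,u),k}(w)+\sqrt h\,b^m(x,u)\cdot w
-h\delta^m(x,u)\enspace.\label{defQ}
\end{align}
\end{subequations}
We call $Q^{m,u}_{h,x}$ the weight, and we drop the indices and the arguments
$(x,u)$ when they are fixed.

\subsection{Comparison with the earlier proof}

In~\cite{AF}, the drift term of~\eqref{defQ} is first bounded in absolute
value by a multiple of $\sqrt h\,\|\Sigma\tp w\|$. A Young inequality with a
parameter $\epsilon$ passes from degree $1$ to degree $2$, and another one,
with a parameter $\eta$, from degree $2$ to degree $4k+2$. One takes
$\eta=\epsilon^2$ and solves for $\epsilon$ in terms of $h$ so that the terms
of top degree cancel. This leaves an error of order $h^{(2k+1)/(4k+1)}$, which
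is not $O(h)$ near $0$ when $k\geq1$. Small and large time steps are then
treated separately.

Below, the step from degree $2$ to degree $4k+2$ is made in its crudest form,
$y^2\leq 1+y^{4k+2}$, and before $h$ enters. The two parameters, the equation
relating them to $h$, the fractional power and the distinction of cases all
disappear.

\section{Monotonicity from a quadratic minorant}\label{sec-monotone}

The assumptions of the next theorem are exactly those
of~\cite[Theorem~3.3]{AF}, with names given to the bounds. Its last sentence
contains the conclusion of that theorem, which is stated there for bounded
continuous functions.

\begin{theorem}[Compare with {\cite[Theorem~3.3]{AF}}]\label{theo-monotone}
Let $T_h$ be as in~\eqref{defT}. Suppose that there are constants
$\bar a,\bar\delta\geq 0$ and $\bar g>0$ such that, for all $m,x,u$,
\begin{enumerate}
\item[(A1)] $\tr(\Sigma^m(x,u)\Sigma^m(x,u)\tp)\leq\bar a<4k+2$;
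\item[(A2)] $\delta^m(x,u)\leq\bar\delta$;
\item[(A3)] $b^m(x,u)=\Sigma^m(x,u)g^m(x,u)$ for some vector $g^m(x,u)$ of
norm at most $\bar g$.
\end{enumerate}
Define the positive constants
\[ \theta=1-\frac{\bar a}{4k+2},\qquad
\kappa=\min\Big(c_k,\frac{\theta}{1+\bar a}\Big),\qquad
C=\bar\delta+\frac{\bar g^2}{4\kappa}\enspace. \]
Then, for every $h>0$, $T_h$ is $(Ch-\kappa)^+$-almost monotone on the bounded
Borel functions $\R^d\to\R$. In particular, it is monotone for
$h\leq h_0:=\kappa/C$, and $Ch$-almost monotone for every $h>0$.
\end{theorem}

\begin{proof}
Fix $h,m,x,u,w$, and put $z=\Sigma\tp w$ and
$S=\sum_j s_j^2(e_j\cdot w)^n\geq0$. Every real $y$ satisfies
$y^2\leq\max(1,y^n)\leq 1+y^n$, so $\|z\|^2\leq\bar a+S$ by~\eqref{columns}
and~(A1). Hence
\begin{equation}\label{minorant}
1+\Po_{\Sigma,k}(w)\;\geq\;\theta+c_kS\;\geq\;\kappa(1+\bar a+S)
\;\geq\;\kappa(1+\|z\|^2)\enspace.
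\end{equation}
By (A3), $b\cdot w=g\cdot z$. Completing the square, we get
\begin{equation}\label{square}
Q(w)\;\geq\;\kappa+\kappa\Big\|z+\frac{\sqrt h}{2\kappa}\,g\Big\|^2
-h\Big(\delta+\frac{\|g\|^2}{4\kappa}\Big)\;\geq\;\kappa-Ch\enspace.
\end{equation}
Therefore, for bounded Borel functions $\phi\leq\phi'$,
\[ \E[\phi(X)Q(N)]\leq\E[\phi'(X)Q(N)]+(Ch-\kappa)^+\sup(\phi'-\phi)\enspace. \]
Adding $h\ell^m(x,u)$ to both sides and taking the supremum over $m$ and $u$
gives~\eqref{amonotone} with $L=(Ch-\kappa)^+$.
\end{proof}

For $h\leq h_0$, \eqref{square} says that the weights are nonnegative
everywhere. Monotonicity thus holds for all Borel functions for which the
expectations in~\eqref{defT1} are finite. This includes the functions of at
most exponential growth that occur in the max-plus method
of~\cite[Section~4]{AF}.

\begin{remark}\label{rem-step}
The proof uses nothing about $c_k$ except its sign. As $c_k$ decreases very
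fast with $k$, so does the above $h_0$, but a change of scale corrects this.
Since $M_n\leq n^{n/2-1}$, we have $c_k\geq n^{-n/2}$. Applying
$y^2\leq1+y^n$ to $y=(e_j\cdot w)/\sqrt n$ gives
$\|z\|^2/n\leq\bar a+c_kS\leq n(1+c_kS)$. So~\eqref{minorant} may be replaced
by
\[ 1+\Po_{\Sigma,k}(w)\geq\theta(1+c_kS)
\geq\frac\theta2\Big(1+\frac{\|z\|^2}{n^2}\Big)\enspace, \]
and completing the square yields
$Q\geq\theta/2-h\big(\bar\delta+n^2\bar g^2/(2\theta)\big)$. Under (A1)--(A3),
$T_h$ is therefore monotone as soon as
\begin{equation}\label{step}
h\leq\frac{\theta^2}{2\theta\bar\delta+(4k+2)^2\bar g^2}\enspace.
\end{equation}
\end{remark}

\section{The role of the assumptions and examples}\label{sec-examples}

We call a problem \emph{uncontrolled} when $\M$ and $\U$ are singletons. For
such problems, the best constant in~\eqref{amonotone} can be read off the
weight.

\begin{lemma}\label{lem-negative}
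Let $h>0$ and $L\geq0$. If $\E[Q^{m,u}_{h,x}(N)^-]\leq L$ for all $m,x,u$, then
$T_h$ is $L$-almost monotone on bounded Borel functions. For an uncontrolled
problem, this condition is also necessary, even for $L$-almost monotonicity on
bounded continuous functions.
\end{lemma}

\begin{proof}
If $\phi\leq\phi'$, then
$\E[(\phi-\phi')(X)Q(N)]\leq\E[Q(N)^-]\sup(\phi'-\phi)$, and the first
assertion follows from~\eqref{defT1}. For the second, fix $x$. Since $\us(x)$
is invertible, for each integer $i\geq1$ there is a continuous function
$\phi_i:\R^d\to[0,1]$ with $\phi_i(X)=\min(1,iQ(N)^-)$. Then
\[ L\geq T_h(0)(x)-T_h(\phi_i)(x)=\E\big[\min(1,iQ(N)^-)\,Q(N)^-\big]
\enspace, \]
and the right-hand side increases to $\E[Q(N)^-]$ as $i\to\infty$.
\end{proof}

\subsection{The assumption on the drift}

Assumption (A3) places $b^m$ in the range of $\Sigma^m$. Almost monotonicity
does not need this.

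\begin{corollary}\label{cor-drift}
Assume \textup{(A1)}, \textup{(A2)} and $\|b^m(x,u)\|\leq\bar b$ for all
$m,x,u$. Then, for every $h>0$, $T_h$ is $C'h$-almost monotone on bounded Borel
functions, with $C'=\bar\delta+\bar b^2/(4\theta)$.
\end{corollary}

\begin{proof}
We have $1+\Po_{\Sigma,k}\geq\theta$, and $\theta+r\geq-r^2/(4\theta)$ for all
real $r$. Thus
\[ Q(w)\geq\theta+\sqrt h\,b\cdot w-h\bar\delta
\geq-h\Big(\bar\delta+\frac{(b\cdot w)^2}{4\theta}\Big)\enspace. \]
Since $\E[(b\cdot N)^2]=\|b\|^2$, Lemma~\ref{lem-negative} applies with
$L=C'h$.
\end{proof}

Exact monotonicity does need the range condition. Consider an uncontrolled
problem in which $b$ is outside the range of $\Sigma$ at some point $x$. There
is then a vector $w$ with $\Sigma\tp w=0$ and $b\cdot w<0$, so that
$Q(\lambda w)\to-\infty$ as $\lambda\to+\infty$. By Lemma~\ref{lem-negative},
$T_h$ is not monotone for any $h>0$.

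\subsection{Two examples in dimension one}

Take an uncontrolled problem with $d=1$, $\us=1$, $\uf=\delta=\ell=0$, and
constants $\Sigma>0$ and $b$. Its weight is
\[ Q(w)=1+\frac{\Sigma^2}{n}\Big(\frac{w^n}{M_n}-1\Big)+\sqrt h\,bw\enspace. \]

First let $\Sigma^2=n$ and $b=1$. All the assumptions of
Theorem~\ref{theo-monotone} hold, except that $\bar a=4k+2$. Let $0<h\leq1$ and
$\rho=(\sqrt h/2)^{1/(n-1)}\leq 1$. For $0\leq r\leq\rho$, we have
$Q(-r)\leq r^n-\sqrt h\,r\leq-\sqrt h\,r/2$. The normal density exceeds $1/5$
on $[-1,0]$, so
\[ \E[Q(N)^-]\geq\frac{\sqrt h\,\rho^2}{20}
\geq\frac1{80}\,h^{\frac12+\frac1{4k+1}}\enspace. \]
By Lemma~\ref{lem-negative}, $T_h$ is not monotone. If $k\geq1$, the exponent
is less than $1$, so there is not even a constant $C$ for which $T_h$ is
$Ch$-almost monotone for all small $h$. The inequality $\bar a<4k+2$ in (A1)
therefore has to be strict.

Now let $\Sigma^2=n/2$ and $b=\Sigma$, so that we may take $\theta=1/2$,
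$\bar g=1$ and $\bar\delta=0$. By~\eqref{step}, $T_h$ is monotone for
$h\leq1/(4n^2)$. On the other hand, $M_n\geq(n/2)!\geq(n/(2e))^{n/2}$, whence
\[ Q\big(-M_n^{1/n}\big)=1-\sqrt{hn/2}\;M_n^{1/n}\leq1-n\sqrt{h/(4e)}
\enspace. \]
By Lemma~\ref{lem-negative}, $T_h$ is not monotone for $h>4e/n^2$. In this
example, the time step~\eqref{step} is thus optimal up to a factor $16e$,
whatever the value of $k$.

\end{document}
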